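# Exact Worst-Case Bias of Truncated Importance Sampling for Experience Replay under Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay estimates the improvement direction of a policy from data recorded under other policies. For a fixed target parameter, Wawrzyński and Pacut bounded the bias of truncated importance sampling by $c\delta^2$, where $\delta$ bounds the parameter drift. They assumed bounded summands, bounded Fisher information, and a bounded Hessian of the log-density. We remove the last assumption and compute the worst-case bias over the resulting class exactly, for every threshold $b>1$, every discount factor, and every $0<\delta<\pi/\sqrt M$, where $M$ bounds the Fisher information. Truncation is never optimal in this class. A weight that grows like a square root above the threshold is exactly minimax in bias among all estimators that have a bounded second moment and learn the rewards from data. This weight remains minimax when the summands have only $p\ge2$ moments. We also treat drift that is bounded only in mean square. For bounded summands the constants obtained there are the best possible as the discount factor tends to one, and truncation attains the optimal constant exactly when $b\ge e$.

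## 1 Introduction

An Actor-Critic with experience replay stores its interaction with the environment and uses each stored event in many adjustments. The events come from earlier policies, so they are weighted by products of density ratios. These products are truncated at a threshold $b$ to keep the variance bounded, and the price is a bias. We ask how large that bias can be, and how much of it any estimator has to accept.

The starting point is Proposition 4 of Wawrzyński and Pacut [15], whose estimator is developed further in [14]. It bounds the bias by $c\delta^2$ when all recording parameters lie within $\delta$ of the target parameter. The summands of the estimator, the Fisher information and the Hessian of the log-density are all assumed bounded. The constant in the proof grows like $(1-\beta)^{-4}$, where $\beta$ is the effective discount factor.

Related work falls into three groups. The first analyzes truncation [5] through the variance or the Rényi moments of the weights [3, 9], or studies the minimax squared error in bandits [8]. A bound on the Fisher information controls no moment of the weights above the first. Tangri and Calliess [12] bound the multi-step bias by the discarded probability mass, which is the quantity we evaluate. The second group studies the additional bias that appears when the target parameter is itself computed from the replayed data [7, 10, 16]. Like the proposition in [15], our results concern a fixed target and do not cover that effect. The third group relies on the Hellinger distance. Its chain rule [6, 2], stated in [2] with the constant 7, can be combined with a classical testing inequality [4] to give the order $\delta^2(1-\beta)^{-2}$, though not the sharp constants. Trivedi et al. [13] replace a one-step ratio $w$ by $2\sqrt w-1$ in a policy optimization objective and note that the error is $(\sqrt w-1)^2$. Our optimal weight is a one-sided version of that substitution, applied to the whole product.

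In this paper we solve the worst-case problem under the Fisher bound alone. Let $M$ bound the Fisher information and let $L$ bound the summands. We prove that the bias is at most
$$C\cdot\frac{LM\delta^2}{4(1-\beta)^2},$$
with $C$ as follows.

| Meaning of $\delta$ | Truncation at $b$ | Square-root weight |
|---|---|---|
| almost sure bound on the drift | $b/(b-1)$ | $1$ |
| discounted root mean square drift | $b/\ln b$ if $b\le e$; $e$ if $b\ge e$ | $e$ |

The first row is optimal for every $\beta$, and it comes from exact formulas for the worst-case bias. The second row is optimal among constants that do not depend on $\beta$. In the same senses, the last column cannot be improved by any estimator with a bounded second moment that learns the rewards from finitely many trajectories. We also allow unbounded summands and characterize the optimal weight functions.

## 2 Problem formulation

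Consider a Markov Decision Process with states $s_t$, actions $a_t$ and rewards $r_t=r(a_t,s_{t+1})$. Restarts after terminal states are treated as part of the transition law. A policy is a density $\pi(a;s,\theta)$, $\theta\in\mathbb R^{n_\theta}$, with respect to a fixed measure on actions. As in [15], where its logarithm is differentiated, this density is positive.

### 2.1 Improvement Directions

Fix an instant $i$, a target parameter $\theta$ and a Critic parameter $\upsilon$. All expectations are conditional on the history up to $s_i$. The directions used by the Actor and the Critic in [15] share the form
$$\phi=\sum_{k\ge0}\beta^k E_\theta X_k,\qquad X_k=G_i(\theta,\upsilon)\,z_{i,k}(\theta,\upsilon),\qquad \beta=\alpha\rho, \tag{1}$$
with $\alpha,\rho\in[0,1)$. The vector $X_k$ is a function of $s_i,a_i,\dots,a_{i+k},s_{i+k+1}$, and under $E_\theta$ all actions are drawn with the parameter $\theta$. Typically $z_{i,k}$ is a temporal difference and $G_i$ is the gradient of the log-density or of the Critic.

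We assume that, for some $p\in[2,\infty]$ and $L>0$,
$$(E_\theta\|X_k\|^p)^{1/p}\le L\quad\text{for all }k, \tag{2}$$
and we put $\kappa=1-1/p$. The case $p=\infty$, $\kappa=1$ means $\|X_k\|\le L$ and is the one treated in [15]. Finite $p$ admits unbounded scores, such as those of Gaussian policies.

### 2.2 Replay Estimators

Let $\mathcal F_j$ be the history just before $a_{i+j}$ is drawn. That action is recorded under an $\mathcal F_j$-measurable parameter $\theta_{i+j}$, which may depend on the past in any way. We write $E$ for the expectation over the recorded process. Put
$$\ell_j=\frac{\pi(a_{i+j};s_{i+j},\theta)}{\pi(a_{i+j};s_{i+j},\theta_{i+j})},\qquad W_n=\prod_{j<n}\ell_j,\qquad W_0=1.$$
Then $E(\ell_j\mid\mathcal F_j)=1$. Successive conditioning gives $E_\theta f=E\,W_{k+1}f$ for every nonnegative or integrable function $f$ of the first $k+1$ transitions.

Let $K$ be independent of the record, with $P(K\ge k)=\rho^k$. A weight function $\psi$ defines the estimator
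$$\hat\phi^\psi=\sum_{k=0}^K\alpha^kX_k\,\psi(W_{k+1}). \tag{3}$$
We study two choices:
$$T_b(w)=\min\{w,b\}\quad(b>1),\qquad R_b(w)=w-(\sqrt w-\sqrt b)_+^2\quad(b\ge1).$$
The first gives the estimator of [15]. The second equals $w$ up to $b$ and $2\sqrt{bw}-b$ above it. Directly from the definitions,
$$0\le T_b(w)\le R_b(w)\le w,\qquad T_b(w)^2\le bw,\qquad R_b(w)^2\le4bw. \tag{4}$$

We say that the *drift is at most* $\delta$ if $\|\theta_{i+j}-\theta\|\le\delta$ almost surely for all $j$. The *mean square drift* is
$$\bar\delta^2=(1-\beta)\sum_{j\ge0}\beta^jE\|\theta_{i+j}-\theta\|^2 .$$
It never exceeds $\delta^2$, and it can be small when no finite $\delta$ exists.

## 3 Importance Sampling Estimation

In this section we bound the discarded mass
$$D_n(\psi)=E\,[W_n-\psi(W_n)].$$
For $M>0$, a positive density $g(\cdot;\theta)$ will be called *$M$-regular* if

(i) $\theta\mapsto g(a;\theta)$ is continuously differentiable for every $a$,

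(ii) for every $\theta$, the largest eigenvalue of the Fisher information $I(\theta)$ is at most $M$.

A policy is $M$-regular if this holds in every state. The $(M_1,M_2)$-regular densities of [15] are $M_1$-regular, since the trace bounds the largest eigenvalue. The first proposition is a standard fact of Fisher geometry, included for completeness.

**Proposition 1.** *If $g$ is $M$-regular, then*
$$\arccos\int\sqrt{g(a;\theta)g(a;\theta_0)}\,da\le\tfrac12\sqrt M\,\|\theta-\theta_0\|.$$

*Proof.* Call the right side $\gamma$. The functions $f_t=\sqrt{g(\cdot;\theta_0+t(\theta-\theta_0))}$ are unit vectors in $L^2$, and (ii) gives $\|\partial_tf_t\|_2\le\gamma$. By Minkowski's integral inequality, $\|f_t-f_{t'}\|_2\le\gamma|t-t'|$. Divide $[0,1]$ into $m$ equal parts, with $m$ large. By the triangle inequality for angles, the angle between $f_0$ and $f_1$ is at most $2m\arcsin(\gamma/2m)$, which tends to $\gamma$. ∎

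Denote the affinity and the squared Hellinger distance at step $j$ by
$$A_j=E(\sqrt{\ell_j}\mid\mathcal F_j),\qquad H_j=2(1-A_j).$$
For an $M$-regular policy, Proposition 1 and the inequality $2(1-\cos x)\le x^2$ give
$$H_j\le\tfrac14M\|\theta_{i+j}-\theta\|^2. \tag{5}$$

Suppose first that the affinities have a deterministic lower bound. For $\omega\in[0,\pi/2]$ put
$$d_n=1-\cos^{2n}\omega\le n\omega^2,\qquad h_b(d)=\tfrac12\Big(\sqrt{(b-1)^2+4bd}-(b-1)\Big).$$
The number $h_b(d)$ is the nonnegative root of $h^2+(b-1)h=bd$. Hence, for $b>1$,
$$h_b(d)\le\frac{b}{b-1}\,d,\qquad\text{and}\qquad h_b(d)>d\ \text{ if }0<d<1. \tag{6}$$

**Proposition 2.** *If $A_j\ge\cos\omega$ almost surely for all $j$, then*
$$D_n(T_b)\le h_b(d_n),\qquad D_n(R_b)\le d_n.$$

*Proof.* Write $W=W_n$ and $\mu=E\sqrt W$. Successive conditioning gives $\cos^n\omega\le\mu\le1$. Since $\sqrt b\ge1\ge\mu$,
$$D_n(R_b)=E(\sqrt W-\sqrt b)_+^2\le E(\sqrt W-\mu)^2=1-\mu^2\le d_n.$$
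For $T_b$ we use the classical form of Helstrom's bound [4]. By the Cauchy–Schwarz inequality,
$$(E|W-b|)^2\le E(\sqrt W-\sqrt b)^2\;E(\sqrt W+\sqrt b)^2=(b-1)^2+4b(1-\mu^2). \tag{7}$$
It remains to note that $D_n(T_b)=\frac12(E|W-b|+1-b)$. ∎

This argument fails when the $H_j$ are small only on average, because large steps may occur just where $W_j$ is already large. We handle that case with Burkholder's method of special functions (see [11]). Define
$$C_b=\frac b{\ln b}\ \text{ for }1<b\le e,\qquad C_b=e\ \text{ for }b\ge e.$$

**Proposition 3.** *For every policy, regular or not, and every $n$,*
$$D_n(T_b)\le C_b\sum_{j<n}EH_j,\qquad D_n(R_b)\le e\sum_{j<n}EH_j.$$

*Proof.* For $w>0$ let
$$U(w)=\min_{0\le t\le1}\Big(\sqrt{we^{-t}}-\sqrt{1-t}\Big)_+^2.$$
This function is nondecreasing, and the choice $t=0$ shows that it vanishes on $(0,1]$. Every $w\ge1$ can be written uniquely as $w=e^u/(1-u)$ with $u\in[0,1)$. The derivative in $t$ of the expression in parentheses has the sign of $e^t/(1-t)-w$. So the minimum is at $t=u$, and
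$$U(w)=\frac{u^2}{1-u},\qquad U'(w)=ue^{-u}. \tag{8}$$
The second formula follows from $dU/du=u(2-u)/(1-u)^2$ and $dw/du=e^u(2-u)/(1-u)^2$.

Suppose $W_j=w\ge1$. Taking $t=u$ in the definition of $U(w\ell_j)$ gives
$$U(w\ell_j)\le\frac{\ell_j}{1-u}-2\sqrt{\ell_j}+1-u.$$
Therefore
$$E\big(U(W_{j+1})\mid\mathcal F_j\big)\le\frac1{1-u}-2A_j+1-u=U(W_j)+H_j.$$
If $w<1$, then $U(w\ell_j)\le U(\ell_j)$, and the case $w=1$ gives the same upper bound $U(W_j)+H_j$. Summing over $j$,
$$EU(W_n)\le\sum_{j<n}EH_j. \tag{9}$$

We now compare the discarded weights with $U$. By (8), $U$ is convex on $(0,\infty)$. Its tangent lines give
$$U(w)\ge te^{-t}(w-e^t)\qquad\text{for all }w>0,\ t\in[0,1],$$
where $t=1$ is obtained by continuity. With $t=\min\{\ln b,1\}$ we get $(w-b)_+\le C_bU(w)$.

Finally, for $w\ge1$ we have $1/w=(1-u)e^{-u}\ge(1-u)^2$. Hence
$$(\sqrt w-\sqrt b)_+^2\le w(1-w^{-1/2})^2\le wu^2=e^uU(w)\le eU(w).$$
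For $w<1$ the left side is zero. Both claims now follow from (9). ∎

## 4 Experience Replay

We can now state the bounds for estimator (3). Write $B(\psi)=\|E\hat\phi^\psi-\phi\|$ for its bias.

**Proposition 4.** *Assume (2).*

*(a) For every policy and every drift,*
$$E\|\hat\phi^{T_b}\|^2\le\frac{bL^2}{(1-\alpha\sqrt\rho)^2},\qquad E\|\hat\phi^{R_b}\|^2\le\frac{4bL^2}{(1-\alpha\sqrt\rho)^2}.$$

*(b) Let the policy be $M$-regular and the drift at most $\delta$. Put $\omega=\min\{\sqrt M\delta/2,\ \pi/2\}$ and $d_n=1-\cos^{2n}\omega$. Then*
$$B(T_b)\le L\sum_{k\ge0}\beta^kh_b(d_{k+1})^\kappa, \tag{10}$$
$$B(R_b)\le L\sum_{k\ge0}\beta^kd_{k+1}^{\,\kappa}. \tag{11}$$

*(c) Let the policy be $M$-regular. Then, with $C=C_b$ for $\psi=T_b$ and $C=e$ for $\psi=R_b$,*
$$B(\psi)\le\frac L{1-\beta}\left(\frac{CM\bar\delta^2}{4(1-\beta)}\right)^{\kappa}. \tag{12}$$

*Proof.* (a) By (4), $\psi(w)^2\le cw$ with $c=b$ or $c=4b$. Thus
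$$E\|X_k\psi(W_{k+1})\|^2\le cE_\theta\|X_k\|^2\le cL^2.$$
The $k$-th term of (3) is present with probability $\rho^k$, so its $L^2$ norm is at most $\alpha^k\rho^{k/2}\sqrt c\,L$. Summing these norms proves (a).

(b) Let $\xi=1-\psi(W_{k+1})/W_{k+1}\in[0,1]$. Hölder's inequality for the probability measure with density $W_{k+1}$ gives
$$\|E\,W_{k+1}\xi X_k\|\le L\,(E\,W_{k+1}\xi^{1/\kappa})^\kappa\le L\,D_{k+1}(\psi)^\kappa.$$
Since $E\hat\phi^\psi=\sum_k\beta^kE\,X_k\psi(W_{k+1})$, it follows that
$$B(\psi)\le L\sum_{k\ge0}\beta^kD_{k+1}(\psi)^\kappa. \tag{13}$$
Proposition 1 gives $A_j\ge\cos\omega$, so Proposition 2 yields (10) and (11).

(c) Apply Jensen's inequality to (13) with the weights $(1-\beta)\beta^k$, and then use Proposition 3:
$$B(\psi)\le\frac L{1-\beta}\Big(C(1-\beta)\sum_{k\ge0}\beta^k\sum_{j\le k}EH_j\Big)^\kappa=\frac L{1-\beta}\Big(C\sum_{j\ge0}\beta^jEH_j\Big)^\kappa. \tag{14}$$
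Now use (5). ∎

For bounded summands, part (b), inequality (6) and $d_n\le n\omega^2$ give
$$B(T_b)\le\frac b{b-1}\cdot\frac{LM\delta^2}{4(1-\beta)^2},\qquad B(R_b)\le\frac{LM\delta^2}{4(1-\beta)^2}. \tag{15}$$
The first inequality implies Proposition 4 of [15]. It needs no Hessian bound, and $(1-\beta)^{-2}$ replaces $(1-\beta)^{-4}$.

Inequality (14) uses no regularity at all. It involves only average one-step distances along the recorded process, so it also applies when the Fisher information is unbounded over the states.

## 5 Worst-Case Study

We now construct problems that attain or approach these bounds. Each has countably many states, two actions $0$ and $1$, deterministic transitions and a scalar parameter. The trace and the largest eigenvalue of the Fisher information therefore coincide. We take $X_k=r_{i+k}$, which gives the Critic's direction for the approximator $V(s,\upsilon)=\upsilon$ at $\upsilon=0$.

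For each state $s$ we prescribe two probabilities of action $1$: the recording probability $x_s\in(0,1)$ and the target probability $y_s\in(0,1)$. The affinity of these two distributions is $\cos\omega_s$, where
$$\omega_s=\big|\arcsin\sqrt{x_s}-\arcsin\sqrt{y_s}\big|.$$
Put $\delta_s=2\omega_s/\sqrt M$. Choose a smooth $f_s:\mathbb R\to(0,\pi/2)$ with $|f_s'|\le\sqrt M/2$ that passes linearly from $\arcsin\sqrt{y_s}$ at $0$ to $\arcsin\sqrt{x_s}$ at $\delta_s$. The policy $\pi(1;s,\theta)=\sin^2f_s(\theta)$ has Fisher information $4f_s'(\theta)^2\le M$. It realizes the prescribed probabilities when the target is $\theta=0$ and the recording parameter in state $s$ is $\delta_s$. Wherever no probabilities are prescribed, we take $x_s=y_s=1/2$. Unspecified rewards are zero.

### 5.1 Bounded Drift

Fix $M,L,\beta$ and $0<\delta<\pi/\sqrt M$, so that $\omega=\sqrt M\delta/2\in(0,\pi/2)$. Let $\mathcal C_p(\delta)$ be the class of problems that satisfy (2) and have an $M$-regular policy and drift at most $\delta$.

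**Proposition 5.** *For every $b>1$, some problem in $\mathcal C_\infty(\delta)$ gives equality in (10).*

*Proof.* We need equality in (7) for all $n$ at once. The construction is a classical counterpart of the adaptive measurements that attain Helstrom's bound [1]. Define $b=t_0<t_1<\dots$ by
$$\sqrt{t_n}+1/\sqrt{t_n}=(\sqrt b+1/\sqrt b)/\cos^n\omega.$$
The states are the pairs $(n,w)$ with $w\in\{b/t_n,\,bt_n\}$, and the initial state is $(0,1)$.

In state $(n,w)$ put $l=b/t_{n+1}$ and $u=bt_{n+1}$, so that $l<w<u$. Action $1$ leads to $(n+1,u)$ and action $0$ leads to $(n+1,l)$. Take
$$x=\frac{w-l}{u-l},\qquad y=\frac{xu}w,\qquad\text{so that}\quad1-y=\frac{(1-x)l}w.$$
The density ratios of the two actions are $u/w$ and $l/w$. Hence the second coordinate of the state equals $W_n$. Since $ul=b^2$, the affinity is
$$\frac{x\sqrt u+(1-x)\sqrt l}{\sqrt w}=\frac{w+b}{\sqrt w\,(\sqrt u+\sqrt l)}=\frac{\sqrt{t_n}+1/\sqrt{t_n}}{\sqrt{t_{n+1}}+1/\sqrt{t_{n+1}}}=\cos\omega.$$
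Thus $\delta_s=\delta$ in every state, and $E\sqrt{W_n}=\cos^n\omega$.

The quotient $|\sqrt{W_n}-\sqrt b|/(\sqrt{W_n}+\sqrt b)$ is the same for both possible values of $W_n$. So (7) is an equality, and $D_n(T_b)=h_b(d_n)$. With all rewards equal to $L$, the bias is $L\sum_k\beta^kD_{k+1}(T_b)$. ∎

Next we compare $R_b$ with estimators of arbitrary form. Let $Y$ be any measurable, possibly randomized, function of $N$ independent infinite records starting at $s_i$. It may use the policy, all parameters, the transition law and the formulas for $G$ and $z$. It sees the reward function only through the records. We call $Y$ *stable* on a class if, for some finite $N$ and $\Gamma$, it satisfies $E\|Y\|^2\le\Gamma$ throughout the class. Both numbers may depend on the constants that define the class. By Proposition 4(a), our estimators are stable with $N=1$.

We shall use Le Cam's two-point argument. Suppose two problems differ only in the sign of the rewards, so that $\phi=\pm\phi_0$. Suppose also that a record contains a nonzero reward with probability at most $\tau$. Couple the two experiments by using the same actions and the same randomization. The two values of $Y$ then agree outside an event of probability at most $N\tau$. By the Cauchy–Schwarz inequality, their means differ by at most $2\sqrt{\Gamma N\tau}$. Hence in one of the two problems
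$$|EY-\phi|\ge\phi_0-\sqrt{\Gamma N\tau}. \tag{16}$$

**Proposition 6.** *For every $p\in[2,\infty]$,*
$$\min_{Y\text{ stable}}\ \sup_{\mathcal C_p(\delta)}\|EY-\phi\|=L\sum_{k\ge0}\beta^k\Big(1-\cos^{2k+2}\frac{\sqrt M\delta}2\Big)^{1-1/p}.$$
*The minimum is attained by $\hat\phi^{R_b}$ for every $b\ge1$.*

*Proof.* The upper bound is (11). For the lower bound take $0<\varepsilon<\pi/2-\omega$ and put $\varepsilon_n=2^{-n}\varepsilon$. The states are $(n,0)$ and $(n,1)$, and the initial state is $(0,0)$. In $(n,0)$ action $a$ leads to $(n+1,a)$, with
$$x=\sin^2\varepsilon_n,\qquad y=\sin^2(\omega+\varepsilon_n).$$
From $(n,1)$ both actions lead to $(n+1,1)$. The drift is at most $\delta$.

Under the target policy, the state $(n,1)$, $n\ge1$, is reached with probability
$$q_n=1-\prod_{j<n}\cos^2(\omega+\varepsilon_j)\ge d_n.$$
Let the reward for entering it be $\pm Lq_n^{-1/p}$, with one sign for all $n$. Then (2) holds and
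$$\phi_0=L\sum_k\beta^kq_{k+1}^\kappa\ge L\sum_k\beta^kd_{k+1}^\kappa.$$
A record contains a nonzero reward with probability at most $\sum_n\varepsilon_n^2\le2\varepsilon^2$. Apply (16) and let $\varepsilon\to0$. ∎

The weight $R_b$ uses none of $\delta,M,L,p$. By (6) and Proposition 5, every $T_b$ has a strictly larger worst-case bias on $\mathcal C_\infty(\delta)$. As $\delta\to0$ we have $d_n/\omega^2\to n$ and $h_b(d_n)/\omega^2\to nb/(b-1)$. Dominated convergence then shows that both constants in (15) are optimal for every $\beta$.

The square root is forced, as the next proposition shows. It considers weights with $\psi(w)/w\to0$. This restriction is necessary for a uniformly bounded second moment, because a ratio of mean one can take a large value $w$ with probability $1/(2w)$.

**Proposition 7.** *Let $\psi:(0,\infty)\to\mathbb R$ be measurable, with $\psi(w)/w\to0$ as $w\to\infty$. The estimator $\hat\phi^\psi$ satisfies the bound in (11) on $\mathcal C_\infty(\delta)$, for all $\beta$ and $\delta$, if and only if*
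$$|w-\psi(w)|\le(\sqrt w-1)_+^2\qquad\text{for all }w>0.$$
*In particular, $R_1$ is the pointwise smallest such weight.*

*Proof.* Put $F(w)=|w-\psi(w)|$. If the condition holds, then
$$B(\psi)\le L\sum_k\beta^kEF(W_{k+1})\le L\sum_k\beta^kD_{k+1}(R_1),$$
and Proposition 2 applies.

Conversely, take $\beta=0$ and $0<l<1<u$. In a one-state problem let $x=(1-l)/(u-l)$ and $y=xu$. Then $W_1$ takes the values $u$ and $l$. With $\delta=\delta_s$ we have
$$d_1=\operatorname{Var}\sqrt{W_1}=x(1-x)(\sqrt u-\sqrt l)^2.$$
The reward $L\operatorname{sign}(W_1-\psi(W_1))$ gives the bias $L\,[xF(u)+(1-x)F(l)]$. Dividing the assumed bound by $Lx(1-x)(u-l)$, we obtain
$$\frac{F(u)}{u-1}+\frac{F(l)}{1-l}\le\frac{(\sqrt u-\sqrt l)^2}{u-l}.$$
Dropping the second term and letting $l\to1$ gives $F(u)\le(\sqrt u-1)^2$. As $u\to\infty$, the first term and the right side both tend to $1$, so $F(l)=0$. Finally, a problem with zero drift belongs to every $\mathcal C_\infty(\delta)$, which forces $F(1)=0$. ∎

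### 5.2 Mean Square Drift

The constants in (12) are larger than those in (15). The increase cannot be avoided.

**Proposition 8.** *Consider the class of all problems that satisfy (2) and have an $M$-regular policy.*

*(a) Let $1<b<e$, $p=\infty$ and $0<C<b/\ln b$. For all $\beta$ close enough to $1$, the estimator $\hat\phi^{T_b}$ violates (12) with the constant $C$ on some problem.*

*(b) Let $p\in[2,\infty]$ and $0<C<e$. For all $\beta$ close enough to $1$, every stable estimator violates (12) with the constant $C$ on some problem.*

*Proof.* We let $W_j$ climb slowly along the curve $w=e^u/(1-u)$ from Proposition 3. On $(0,1)$ define the decreasing functions
$$x(u)=\frac{1-u}u,\qquad y(u)=\frac{e^u}u.$$
Fix $0<u_1<u_*<1$ and put $\eta=1/(2y(u_1))$. Let $u_1<\dots<u_m=u_*$ be equally spaced, with spacing $\Delta$.

The states are $0,\dots,m$ and an absorbing sink, and the initial state is $0$. In state $j<m$, action $1$ leads to $j+1$ and action $0$ leads to the sink. The recording and target probabilities of action $1$ are $\eta x(u_1)$ and $\eta y(u_1)$ in state $0$. In state $1\le j<m$ they are $x(u_{j+1})/x(u_j)$ and $y(u_{j+1})/y(u_j)$. Thus state $j\ge1$ is reached with probability $\eta x(u_j)$ in the record and $\eta y(u_j)$ under the target policy.

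We estimate
$$S=\omega_0^2+\sum_{j=1}^{m-1}\eta\,x(u_j)\,\omega_j^2.$$
The arcsine is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$, and $e^{u/2}-\sqrt{1-u}\le2u$ on $[0,1]$. Therefore
$$\omega_0^2\le2\eta\,\frac{(e^{u_1/2}-\sqrt{1-u_1})^2}{u_1}\le8\eta u_1.$$
In state $1\le j<m$, the recording and target probabilities of action $0$ are
$$\frac{\Delta}{u_j(1-u_j)}\,(1+O(\Delta))\qquad\text{and}\qquad\frac{\Delta(1-u_j)}{u_j}\,(1+O(\Delta)).$$
The error terms are uniform in $j$, since $[u_1,u_*]$ is a compact subset of $(0,1)$. It follows that
$$\omega_j^2=\frac{\Delta u_j}{1-u_j}\,(1+O(\Delta)),\qquad x(u_j)\,\omega_j^2=\Delta\,(1+O(\Delta)).$$
Since $(m-1)\Delta=u_*-u_1$, for all large $m$ we have
$$S\le\eta\,(u_*+8u_1). \tag{17}$$

(a) Take $u_*=\ln b$. Make state $m$ absorbing and pay $L$ for every transition into it, including those from itself. Then $M\bar\delta^2/(4(1-\beta))\le S$. Because $y(u_*)-bx(u_*)=b$, the bias is
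$$B(T_b)=\frac{L\,\eta\,b\,\beta^{m-1}}{1-\beta}.$$
By (17), the bound (12) would imply $b\beta^{m-1}\le C(\ln b+8u_1)$. Choose $u_1$ so that the right side is less than $b$, and then choose $m$ so that (17) holds. The inequality fails for all $\beta$ near $1$.

(b) Add an absorbing state $m+1$. In state $m$, action $1$ leads there, with recording probability $\varepsilon$ and target probability $1-\varepsilon$. Action $0$ leads to the sink. As $\omega_m\le\pi/2$, (17) gives
$$\frac{M\bar\delta^2}{4(1-\beta)}\le\eta\sigma,\qquad\sigma=u_*+8u_1+\frac{\pi^2}4\,x(u_*).$$
When $u_1\to0$ and $u_*\to1$, we have $\sigma\to1$ and $y(u_*)\to e$. Fix $u_1$ and $u_*$ with $y(u_*)>C\sigma$, and fix $m$ satisfying (17). Let $\beta$ be close enough to $1$ that $\beta^{2m}y(u_*)>C\sigma$.

The target policy reaches $m+1$ with probability $q=\eta y(u_*)(1-\varepsilon)$. Pay $\pm Lq^{-1/p}$ for every transition into that state. Then (2) holds, and since $\kappa\ge1/2$,
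$$\phi_0=\frac{L\,q^\kappa\beta^m}{1-\beta}\ge\frac L{1-\beta}\,(\beta^{2m}q)^\kappa.$$
Inequality (16) applies with $\tau=\varepsilon$. For any finite $\Gamma$ and $N$, and for small enough $\varepsilon$, it gives a bias greater than $L(C\eta\sigma)^\kappa/(1-\beta)$. This violates (12). ∎

Part (b) applies in particular to $T_b$ with $b\ge e$ and to every $R_b$. For bounded summands, $e$ is therefore the smallest threshold at which truncation attains the optimal $\beta$-independent constant for mean square drift.

## 6 Conclusions

For a fixed target parameter, the quadratic bias bound of [15] needs no assumption on the Hessian. Under a bound on the Fisher information and an almost sure bound on the drift, we found the exact worst-case bias of truncation for bounded summands. We also found the exact minimax bias over all stable estimators, for summands with $p\ge2$ moments. Replacing the flat part of $\min\{w,b\}$ by $2\sqrt{bw}-b$ attains that minimum and multiplies the second moment bound by four. For mean square drift and bounded summands we determined the best constants that do not depend on the discount factor.

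These optimality statements concern the class defined by the Fisher bound, and our examples share no bound on the Hessian. Narrower classes admit smaller bias. For instance, the constant in [15] tends to zero as $b\to\infty$, which Proposition 6 rules out in our class. By (4), any bound proved for such a class through the mass discarded by $T_b$ also holds for $R_b$. We have not treated a target parameter that depends on the replayed record.

## References

1. A. Acín, E. Bagan, M. Baig, Ll. Masanes, & R. Muñoz-Tapia: 2005, Multiple-Copy Two-State Discrimination with Individual Measurements. *Physical Review A*, vol. 71.
2. D. J. Foster, Y. Han, J. Qian, & A. Rakhlin: 2024, Online Estimation via Offline Estimation: An Information-Theoretic Framework. *Advances in Neural Information Processing Systems*.
3. S. Girard, A. Bibaut, A. Gretton, N. Kallus, & H. Zenati: 2025, Fast Best-in-Class Regret for Contextual Bandits. arXiv:2510.15483.
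4. C. W. Helstrom: 1976, *Quantum Detection and Estimation Theory*. Academic Press.
5. E. L. Ionides: 2008, Truncated Importance Sampling. *Journal of Computational and Graphical Statistics*, vol. 17, pp. 295–311.
6. T. S. Jayram: 2009, Hellinger Strikes Back: A Note on the Multi-party Information Complexity of AND. *APPROX-RANDOM*.
7. Y. Lin, Y. Wang, & E. Zhou: 2024, Reusing Historical Trajectories in Natural Policy Gradient via Importance Sampling: Convergence and Convergence Rate. arXiv:2403.00675.
8. C. Ma, B. Zhu, J. Jiao, & M. J. Wainwright: 2021, Minimax Off-Policy Evaluation for Multi-Armed Bandits. arXiv:2101.07781.
9. A. M. Metelli, M. Papini, P. D'Oro, & M. Restelli: 2020, Policy Optimization as Online Learning with Mediator Feedback. arXiv:2012.08225.
10. A. Montenegro, F. Mansutti, M. Mussi, M. Papini, & A. M. Metelli: 2026, Reusing Trajectories in Policy Gradients Enables Fast Convergence. *Int. Conf. on Machine Learning*; arXiv:2506.06178.
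11. A. Osękowski: 2012, *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser.
12. R. Tangri & J.-P. Calliess: 2026, Probably Safe Sim-to-Real Transfer with Lifetime Validity. arXiv:2611.09344.
13. G. Trivedi, A. Sharma, K. S. Bhandari, Y. Sinha, P. Narang, D. Kumar, & J. S. Challa: 2026, Trust Regions Sell, But Who's Buying? Overlap Geometry as an Alternative Trust Region for Policy Optimization. arXiv:2602.06627.
14. P. Wawrzyński: 2009, Real-Time Reinforcement Learning by Sequential Actor-Critics and Experience Replay. *Neural Networks*, vol. 22, pp. 1484–1497.
15. P. Wawrzyński & A. Pacut: 2007, Truncated Importance Sampling for Reinforcement Learning with Experience Replay. *Int. Multiconference on Computer Science and Information Technology*, pp. 305–315.
16. H. Zheng, W. Xie, M. B. Feng, & K. Choy: 2026, Variance Reduction Based Experience Replay for Policy Optimization. arXiv:2602.05379.
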